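# Minimizing Control without Inverting the Feedback Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong feedback can teach a deep network with purely local plasticity. The main theorem of Meulemans et al. (2022a) shows that, for suitable feedback weights, the updates of strong deep feedback control (Strong-DFC) follow the negative gradient of the amount of control. However, existing derivations reach this local rule indirectly, through the pseudoinverse limit of a nonlocal gradient formula or through a constrained optimal control problem. Here, we obtain the whole theorem by differentiating the steady-state equation once. Solving the resulting linear equation gives the general gradient, and multiplying it by one vector gives the local rule. Beyond the chain rule, the proof needs only the implicit function theorem, to make the steady state differentiable. It also accounts for the motion of the steady state as the controller leak vanishes, and identifies the exact condition under which the update for a sample is a gradient step.

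## 1. Introduction

A theory of credit assignment in the brain has to explain how a synapse can improve a global objective using local signals. Deep Feedback Control (DFC) does so with a controller that steers the network output to a target, while each synapse learns from the resulting change in activity (Meulemans et al., 2021). Strong-DFC lets this change be large (Meulemans et al., 2022a). Its central result has two parts: a formula for the gradient of the amount of control, and the statement that the local update descends this gradient under a column space condition on the feedback weights.

We know of two routes to this local rule. The original proof vectorizes the weights with Kronecker products and computes the general gradient. It then identifies the limit of a damped inverse in that formula with a Moore–Penrose pseudoinverse, referring for this step to the proof of Lemma S2 in Meulemans et al. (2021), and simplifies with a pseudoinverse identity. The least-control principle (Meulemans et al., 2022b) instead introduces the constrained problem of finding the smallest control that reaches the target. One theorem differentiates its optimal value using Lagrange multipliers, and a second links the column space condition to optimality. This route covers general equilibrium systems, but its objective is the optimal control, so it does not give the gradient for arbitrary fixed feedback weights. Later work carries the first approach over to dis-inhibitory circuits (Rossbroich & Zenke, 2023) and the second to multiplicative control (de Haan et al., 2026).

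Here, we show that the local rule needs neither the general gradient nor an optimization problem. When a weight changes, the controller cancels the effect of that change on the output. Under the column space condition, this fact alone determines how the amount of control changes, so the response of the controller never has to be computed.

Our proof of the general formula is the implicit differentiation of Meulemans et al. (2022a), without vectorization. The main simplification lies in the second part, which becomes one line. Pairing a linearized constraint with a vector is the classical device behind the envelope theorem and the adjoint method (see, e.g., LeCun, 1988), and our vector corresponds to a Lagrange multiplier of Meulemans et al. (2022b). We observe that the column space condition supplies this vector directly.

## 2. Background

We use the model of Meulemans et al. (2022a). For a fixed input $\mathbf r_0$ and target $\mathbf r_L^*$, the layers $1\le i\le L$ and the controller obey

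$$
\tau_v\dot{\mathbf v}_i=-\mathbf v_i+W_i\mathbf r_{i-1}+Q_i\mathbf u,\qquad
\mathbf u=\mathbf u^{\rm int}+k\mathbf e,\qquad
\tau_u\dot{\mathbf u}^{\rm int}=\mathbf e-\alpha\mathbf u^{\rm int}. \tag{1}
$$

Here $\mathbf r_i=\phi(\mathbf v_i)$ with $\phi$ continuously differentiable ($C^1$), $\mathbf e=\mathbf r_L^*-\mathbf r_L$ is the output error, and $k,\alpha\ge0$ are the proportional gain and the leak. We write $\mathbf v_i^{\rm ff}\triangleq W_i\mathbf r_{i-1}$ for the forward drive, $W$ for the collection of forward weights, and $Q\triangleq[Q_1^T,\dots,Q_L^T]^T$ for the stacked feedback weights.

At equilibrium, $\mathbf e=\alpha\mathbf u^{\rm int}$ and $\mathbf u=(1+k\alpha)\mathbf u^{\rm int}$. The steady states are therefore the solutions of

$$
\mathbf v_i=W_i\mathbf r_{i-1}+Q_i\mathbf u,\qquad
\mathbf r_L+\tilde\alpha\mathbf u=\mathbf r_L^*,\qquad\text{with }\tilde\alpha\triangleq\frac{\alpha}{1+k\alpha}. \tag{2}
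$$

From now on, all quantities are evaluated at steady state. The sensitivity of the output to an input into layer $i$ is

$$
J_i\triangleq\frac{\partial\mathbf r_L}{\partial\mathbf v_i}=D_LW_LD_{L-1}\cdots W_{i+1}D_i,\qquad D_j\triangleq\operatorname{diag}\phi'(\mathbf v_j),
$$

with $J_L=D_L$, and the network Jacobian is $J\triangleq[J_1,\dots,J_L]$.

## 3. Deriving the local update from the steady-state equation

Here, we state the theorem, explain why its second part requires no matrix inversion, and examine its hypotheses.

**The amount of control and its gradient.** For samples $b=1,\dots,B$, the objective of Strong-DFC is

$$
\mathcal H=\frac12\sum_b\|Q\mathbf u^{(b)}\|_2^2 .
$$

We write $\nabla_{W_i}\mathcal H$ for its total derivative at fixed $Q$, arranged in the shape of $W_i$. The following is Theorem 1 of Meulemans et al. (2022a), with the limit made explicit (full proof in App. A.1).

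**Theorem 1.** *(i) If $J^{(b)}Q+\tilde\alpha I$ is invertible for each sample, then*

$$
\nabla_{W_i}\mathcal H=-\sum_bJ_i^{(b)T}\big(J^{(b)}Q+\tilde\alpha I\big)^{-T}Q^TQ\,\mathbf u^{(b)}\mathbf r_{i-1}^{(b)T}. \tag{3}
$$

*(ii) Let $\alpha\to0$, and suppose that the invertibility assumption and Condition 1 hold at the limiting steady state of each sample. Then the batch-averaged local update with stepsize $\eta>0$,*

$$
\Delta W_i=\frac\eta B\sum_b\big(\mathbf v_i^{(b)}-\mathbf v_i^{{\rm ff},(b)}\big)\mathbf r_{i-1}^{(b)T}, \tag{4}
$$

*aligns with the negative gradient:* $\ \lim_{\alpha\to0}\Delta W_i=-\frac\eta B\lim_{\alpha\to0}\nabla_{W_i}\mathcal H$.

**Condition 1.** $\operatorname{Col}(Q)=\operatorname{Row}(J)$.

**The controller cancels what the weights add.** A weight change injects a small extra input $\mathbf z$ into the network, with blocks $\mathbf z_i=\mathrm dW_i\,\mathbf r_{i-1}$. Without leak, the controller holds the output fixed, so the net extra input $\mathbf z+Q\,\mathrm d\mathbf u$ lies in the nullspace of $J$. By Condition 1, the feedback $Q\mathbf u$ is orthogonal to that nullspace. Hence, for one sample,

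$$
\mathrm d\mathcal H=(Q\mathbf u)^TQ\,\mathrm d\mathbf u=-(Q\mathbf u)^T\mathbf z .
$$

The right-hand side involves only postsynaptic feedback and presynaptic activity, which is the local rule.

**Only the delivered feedback matters.** This argument uses Condition 1 for the single vector $Q\mathbf u$. The resulting requirement is the stationarity condition of the least-control problem (Meulemans et al., 2022b), and it cannot be weakened further (proof in App. A.2).

**Proposition 2.** *Consider one sample with $\alpha=0$, $JQ$ invertible, and $\mathbf r_0,\dots,\mathbf r_{L-1}$ nonzero. Then $\Delta W_i=-\eta\nabla_{W_i}\mathcal H$ for all $i$ if and only if $Q\mathbf u\in\operatorname{Row}(J)$.*

**Stability and invertibility.** The original theorem also assumes stability. This lets the dynamics reach the steady state, but the identities hold without it. The original statement lists $\alpha\to0$ together with the invertibility of $JQ+\tilde\alpha I$, and its proof takes this to mean that $JQ$ is invertible (Lemma S3 there), as we do. App. A.3 shows that the conclusion can fail if invertibility is required only for $\alpha>0$. It also shows that Condition 1 implies invertibility for linear or $\tanh$ outputs.

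## 4. Discussion

Both parts of Theorem 1 come from one linear equation for the response of the controller. The general gradient requires its solution, whereas the local rule requires only one linear combination of its rows. Deriving the second part from the first introduces an inverse and then works to remove it, which is the role of the pseudoinverse in the original proof. Compared with the least-control route, we never need to know that the control is optimal, or how an optimal control varies with the weights.

The scope of the theorem is unchanged. It concerns the steady-state update (4), and in a nonlinear network a single $Q$ will generally not satisfy Condition 1 for all samples. Proposition 2 suggests a less demanding target for feedback learning: for each sample, only the feedback actually delivered has to lie in the row space of the Jacobian.

## A. Proofs and discussion for Section 3

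### A.1. Proof of Theorem 1

We use the implicit function theorem (Rudin, 1976, Theorem 9.28): near a zero of a $C^1$ map $F(\mathbf x,\mathbf p)$ at which $\partial F/\partial\mathbf x$ is invertible, the zeros of $F$ form the graph of a $C^1$ function $\mathbf x(\mathbf p)$. To read off gradients, recall that $\mathrm df=\mathbf a^T\mathrm dW_i\,\mathbf c$ for all $\mathrm dW_i$ means $\nabla_{W_i}f=\mathbf a\mathbf c^T$.

*Proof.* Both claims are sums over samples, so we take $B=1$. The first equation of (2) is a forward pass that expresses $\mathbf r_L$ as a $C^1$ function of $(W,\mathbf u)$. Varying $W_i$ and $\mathbf u$, the chain rule gives

$$
\mathrm d(\mathbf r_L+\tilde\alpha\mathbf u)=J_i\,\mathrm dW_i\,\mathbf r_{i-1}+(JQ+\tilde\alpha I)\,\mathrm d\mathbf u .
$$

As $JQ+\tilde\alpha I$ is invertible, the implicit function theorem makes the steady state a locally unique $C^1$ function of $(W,\tilde\alpha)$. Along this function, $\mathbf r_L+\tilde\alpha\mathbf u=\mathbf r_L^*$ is constant, so

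$$
(JQ+\tilde\alpha I)\,\mathrm d\mathbf u=-J_i\,\mathrm dW_i\,\mathbf r_{i-1}. \tag{5}
$$

(i) Solving (5) for $\mathrm d\mathbf u$ gives

$$
\mathrm d\mathcal H=(Q\mathbf u)^TQ\,\mathrm d\mathbf u=-\mathbf u^TQ^TQ\,(JQ+\tilde\alpha I)^{-1}J_i\,\mathrm dW_i\,\mathbf r_{i-1},
$$

which is (3).

(ii) The steady state is $C^1$ in $(W,\tilde\alpha)$ near the limit, so $\nabla_{W_i}\mathcal H$ and $\Delta W_i$ are continuous there and we may set $\tilde\alpha=0$. By Condition 1, $(Q\mathbf u)^T=\boldsymbol\mu^TJ$ for some vector $\boldsymbol\mu$. The $i$-th block of this equality is $(Q_i\mathbf u)^T=\boldsymbol\mu^TJ_i$. Hence

$$
\mathrm d\mathcal H=\boldsymbol\mu^TJQ\,\mathrm d\mathbf u\overset{(5)}{=}-\boldsymbol\mu^TJ_i\,\mathrm dW_i\,\mathbf r_{i-1}=-(Q_i\mathbf u)^T\mathrm dW_i\,\mathbf r_{i-1}. \tag{6}
$$

Since $Q_i\mathbf u=\mathbf v_i-\mathbf v_i^{\rm ff}$ by (2), this says that $\Delta W_i=-\eta\nabla_{W_i}\mathcal H$. $\square$

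The proof of Theorem 1 is complete. The remaining subsections only examine its hypotheses.

### A.2. Proof of Proposition 2

*Proof.* If $Q\mathbf u\in\operatorname{Row}(J)$, then (6) applies unchanged. Conversely, (3) gives $-\nabla_{W_i}\mathcal H=J_i^T\boldsymbol\lambda\,\mathbf r_{i-1}^T$, where $\boldsymbol\lambda\triangleq(JQ)^{-T}Q^TQ\mathbf u$ does not depend on $i$. If this equals $Q_i\mathbf u\,\mathbf r_{i-1}^T$ for all $i$, then cancelling the nonzero vectors $\mathbf r_{i-1}$ and stacking the layers yields $Q\mathbf u=J^T\boldsymbol\lambda$. $\square$

### A.3. Interpreting the limit of vanishing leak

Let $n_L$ be the number of outputs, so that $J$ has $n_L$ rows and $Q$ has $n_L$ columns.

**Other ways of taking the limit.** One may impose Condition 1 at each $\alpha>0$ instead of at the limit. The rows of $J$ then lie in the fixed closed subspace $\operatorname{Col}(Q)$, and so do their limits. Invertibility of the limiting $JQ$ forces both matrices to have rank $n_L$. Thus Condition 1 holds at the limit, and Theorem 1 applies.

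One may also hold the activities fixed and let $\tilde\alpha\to0$ only where it appears in (3), as the original proof does. The same vector $\boldsymbol\mu$ handles this case, since

$$
J_i^T(JQ)^{-T}Q^TQ\mathbf u=J_i^T(JQ)^{-T}(JQ)^T\boldsymbol\mu=Q_i\mathbf u .
$$

**Invertibility is usually automatic.** Suppose that Condition 1 holds and that $\phi'$ does not vanish at any output neuron. Then the block $J_L=D_L$ is invertible, so $J$, and hence $Q$, has rank $n_L$. If $JQ\mathbf x=0$, then $Q\mathbf x$ lies in both the nullspace and the row space of $J$. Therefore $Q\mathbf x=0$ and $\mathbf x=0$.

**Invertibility for positive leak alone is not enough.** Take one layer of three neurons with scalar input $r_0=1$ and $k=0$. Let $\phi$ be smooth, with $\phi(v)=0$ for $v\le0$ and $\phi(v)=v$ for $v\ge1$, and set

$$
W_1=\mathbf w=\begin{bmatrix}2\\2\\-1\end{bmatrix},\qquad
\mathbf r_L^*=\begin{bmatrix}3\\2\\0\end{bmatrix},\qquad
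Q=\begin{bmatrix}1&1&0\\0&0&1\\0&0&0\end{bmatrix}.
$$

Subscripts now index neurons. In the region $v_1,v_2>1$, $v_3<0$, we have $J=\operatorname{diag}(1,1,0)$. Condition 1 holds, and $JQ+\alpha I=Q+\alpha I$ is invertible for every $\alpha>0$. Equations (2) become

$$
w_1+(1+\alpha)u_1+u_2=3,\qquad w_2+u_3+\alpha u_2=2,\qquad \alpha u_3=0 .
$$

At the given weights, the solution is $\mathbf u=(1,0,0)^T/(1+\alpha)$. This steady state lies in the region and converges as $\alpha\to0$.

It is also stable. In the pairs $(v_j,u_j)$, the linearization of (1) is block triangular. Each $2\times2$ diagonal block has trace $-1/\tau_v-\alpha/\tau_u<0$ and determinant $(\alpha+J_{jj}Q_{jj})/(\tau_v\tau_u)>0$.

For fixed $\alpha>0$ and nearby weights, $u_3=0$, and adding the first two equations gives $u_1+u_2=(5-w_1-w_2)/(1+\alpha)$. Since $\mathcal H=\frac12(u_1+u_2)^2$, at the given weights we obtain

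$$
-\nabla_{\mathbf w}\mathcal H=\frac{(1,1,0)^T}{(1+\alpha)^2},\qquad
\Delta\mathbf w=\eta\,\frac{(1,0,0)^T}{1+\alpha}.
$$

These vectors are $45^\circ$ apart for every $\alpha>0$. The assumption of invertibility at the limit therefore cannot be dropped from Theorem 1(ii).
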